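# How Much Memory Does a Nonparametric Granger Causality Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hiemstra–Jones test compares all pairs of observations. Its revision by Bai et al. (2017) compares only observations a fixed distance apart, so that a few counters replace the stored sample. We determine what such economy costs. Consider stationary, geometrically strongly mixing series in which the vector of $d$ lags has a density bounded above and below on a cube. Causality is measured by the average conditional covariance of two signs whose regressions on the lags are $s$-Hölder. For $s\ge d/4$, the weakest causality detectable by a valid test that reads $n$ observations once, with memory $C\log^2n\le M\le n$, is
$$\max\{n^{-1/2},\ (n\sqrt M)^{-2s/(2s+d)}\}$$
up to logarithmic factors. Hence the rate $n^{-1/2+o(1)}$ is attained with polylogarithmic memory if $s\ge d/2$, and it requires memory $n^{d/(2s)-1+o(1)}$ if $d/4\le s<d/2$. For $s<d/4$ we obtain the boundary when $s\le1$ or $M\le n^{4s/d}$. Our main test waits for the lag vector to return to a neighbourhood. Averages over a fixed window, in contrast, miss the root-$n$ rate by a power of $n$ for every $s$.

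**Keywords:** Hiemstra–Jones test, Minimax rate, Nonlinear Granger causality, Streaming algorithm.

## 1 Introduction

Following Granger (1969), a series $\{Y_t\}$ is said to cause $\{X_t\}$ when its past carries information about $X_t$ that the past of $X$ does not. Hiemstra and Jones (1994), hereafter HJ, turned this idea into a widely used nonparametric test, which counts the pairs of dates at which the histories of the series are close. Diks and Panchenko (2005, 2006) showed that the test can over-reject, and proposed a repair with a shrinking radius. Diks and Wolski (2016) treated higher dimensions by reducing its bias.

Bai, Hui, Lv, Wong and Zhu (2017) took another route. They kept only the pairs of dates $(t,t+l)$ with a fixed lag $l$, and they ended by asking for a relationship that describes non-causality better than the HJ criterion. Their revision changes what a test has to remember. The HJ statistic refers back to the whole sample, whereas theirs needs a short window and four counters. Can a correct test be this frugal and still have full power?

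We answer this question for one-pass tests, under the mixing, density and smoothness conditions (C1)–(C3) below. Let $d$ be the number of lags and $s$ the smoothness. Up to logarithmic factors, there are three cases.

- If $s\ge d/2$, root-$n$ power is possible with $O(\log^2n)$ bits, although not with an average over fixed lags.
- If $d/4\le s<d/2$, root-$n$ power requires memory $n^{d/(2s)-1}$, and this amount suffices.
- If $s<d/4$, root-$n$ power is impossible.

We measure causality by an expected conditional covariance. This functional underlies the tests of Shah and Peters (2020), who also showed that conditional independence cannot be tested without some regularity. Shi and Shah (2026) study residual moment tests for time series. With independent data and no limit on memory, the threshold $d/4$ and the rate $n^{-4s/(4s+d)}$ are known (Bickel and Ritov, 1988; Robins et al., 2009). The larger threshold $d/2$ is familiar as the point where the product of two regression errors drops below $n^{-1/2}$, and more refined estimators get past it. Our result shows that, in one pass, nothing gets past it without polynomial memory.

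The closest work on memory is that of Diakonikolas et al. (2019), who test uniformity on $K$ symbols at distance $\varepsilon$; see also Canonne and Yang (2024). They prove $nM\gtrsim K/\varepsilon^2$ in general, and $nM\gtrsim K\log K/\varepsilon^4$ in part of the range where $n$ is much smaller than $K$. Root-$n$ inference lies in the opposite range $n\ge K$. There we need a bound of the form $n^2M\gtrsim K^2/\varepsilon^4$, and we need it for overlapping lag vectors. Recent memory lower bounds for other problems include Garg et al. (2026) and the preprints arXiv:2612.42591 and arXiv:2612.32352.

Several of our tools are borrowed. The estimator combines double cross-fitting (Newey and Robins, 2018) with multilevel Monte Carlo (Giles, 2008). The lower bound uses random-sign priors as in Robins et al. (2009), and it follows a divergence along the stream as in Diakonikolas et al. (2019), Jaeger and Tessaro (2019) and Shahaf et al. (2020). Its central step is a strong data-processing bound in the spirit of Hadar et al. (2019) and Acharya et al. (2023).

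Section 2 recalls the HJ criterion and defines memory. Section 3 presents the new test and the theorems. Section 4 illustrates them, and Section 5 concludes. The proofs are in the Appendix.

## 2 The Hiemstra–Jones Test and Tests with Limited Memory

Let $\{(X_t,Y_t)\}$ be strictly stationary and observed for $t=1,\dots,n$. Fix a lead length $m$ and lag lengths $d=L_x$ and $L_y$, and write
$$Z_t=(X_{t-d},\dots,X_{t-1}).$$
Let $C_4$ be the probability that $Z_t$ and $Z_{t+l}$ are within distance $e$ in the maximum norm. Define $C_3$ by requiring in addition that the lead vectors of $X$ be close, $C_2$ by requiring instead that the lag vectors of $Y$ be close, and $C_1$ by requiring both. The criterion is $C_1/C_2=C_3/C_4$. HJ average over all pairs of dates, while Bai et al. fix $l$.

Fixing $l$ does not make the criterion a consequence of non-causality. Let the $X_t$ be independent Bernoulli$(1/3)$ variables and put $Y_t=X_{t-1}$, so that $Y$ does not cause $X$. For $l=m=d=L_y=1$ and $e=1/2$, the two ratios are $17/27$ and $3/5$. We therefore test non-causality itself:
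$$H_0:\quad (X_t,\dots,X_{t+m-1})\ \text{ and }\ (Y_{t-L_y},\dots,Y_{t-1})\ \text{ are independent given } Z_t .$$

Put $A_t=\operatorname{sign}X_t$ and $B_t=\operatorname{sign}Y_{t-1}$, with $\operatorname{sign}0=1$, and define
$$\mu(z)=E(A_t\mid Z_t=z),\qquad \nu(z)=E(B_t\mid Z_t=z),$$
$$\gamma(z)=\operatorname{Cov}(A_t,B_t\mid Z_t=z),\qquad \theta=E\gamma(Z_t).$$
Under $H_0$ we have $\gamma=0$. Fix $s>0$ and $\Lambda\ge2^d$, and let $\mathcal P$ be the class of stationary laws satisfying the following conditions.

- **(C1)** The strong mixing coefficients of $\{(X_t,Y_t)\}$ satisfy $\alpha(k)\le\Lambda e^{-k/\Lambda}$.
- **(C2)** $X_t\in[-1,1]$, and $Z_t$ has a density between $1/\Lambda$ and $\Lambda$ with respect to the uniform distribution on $[-1,1]^d$.
- **(C3)** With $k=\lceil s\rceil-1$, the derivatives of $\mu$ and $\nu$ up to order $k$ are bounded by $\Lambda$, and those of order $k$ are $(s-k)$-Hölder with constant $\Lambda$.

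Let $\mathcal H_0$ consist of the laws in $\mathcal P$ that satisfy $H_0$. Let $\mathcal H_1(\delta)$ consist of those with $\gamma\ge0$ and $\theta\ge\delta$.

**Definition 2.1.** A test or estimator has *memory $M$* if, starting from a fixed $S_0$, it computes states
$$S_t=F_t\big(S_{t-1},\ (X_r,Y_r)_{\max(1,t-M+1)\le r\le t},\ \xi\big)\in\{0,1\}^M,\qquad t=1,\dots,n,$$
and its output is a function of $(S_n,\xi)$. Here $\xi$ is randomness independent of the data, and the $F_t$ are arbitrary measurable maps, which may depend on $n$.

Such a procedure keeps $M$ bits and the exact values of the last $M$ observations. The statistic of Bai et al. has memory $O(l+\log n)$. Every test has memory $n$.

Fix an error probability $a\in(0,1/2)$. The *detection boundary* $\delta^*(n,M)$ is the infimum of the $\delta>0$ for which some test with memory $M$ has size at most $a$ on $\mathcal H_0$ and power at least $1-a$ on $\mathcal H_1(\delta)$.

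From now on, $C$ denotes a constant that may change from line to line. It depends only on $d,s,\Lambda$, and on $a$ or the window length $w$ where these appear.

## 3 A New Test and the Detection Boundary

The estimator starts from the sample mean of $A_tB_t$ and removes the part explained by $Z_t$, one resolution at a time. It never stores a whole regression function. It watches a few small cells, waits for the lag vector to return to them, records a correction, and moves on to other cells.

For sufficiently large constants $D_0,D_1,D_2$, chosen in this order, put
$$g=\lceil D_0\log n\rceil,\qquad N=\lfloor n/g\rfloor,\qquad N'=\frac N{D_1g},\qquad p=\Big\lfloor\frac M{D_2\log^2n}\Big\rfloor .$$
Only the $N$ triples $(Z_t,A_t,B_t)$ with $t=g,2g,\dots,Ng$ are used. The *cells of level $j$* are the $k_j=2^{jd}$ congruent dyadic cubes that partition $[-1,1]^d$. Let $j^*$ be the largest $j$ with
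$$k_j\le\min\{N',(N'\sqrt p)^{d/(2s+d)}\}.$$
For $0\le j\le j^*$, set
$$u_j=\min\{k_j^{2s/d},N'/k_j\},\qquad r_j=\lceil gu_j\rceil,\qquad p_j=\min\{p,k_j\}.$$

A *probe of level $j\ge1$* is attached to a cell $c$ of level $j-1$ and ignores all triples with $Z_t\notin c$. Its fits are least squares polynomials of degree less than $s$, specified fully in Appendix A1. It proceeds in three steps.

1. It fits $\hat\mu_{j-1}$ and $\hat\nu_{j-1}$ on $c$, from two successive batches of $r_{j-1}$ visits. By convention $\hat\mu_0=\hat\nu_0=0$.
2. It waits until each of the $2^d$ subcells of $c$ has been visited $2r_j$ more times. On each subcell it fits $\hat\mu_j$ from the first $r_j$ of these visits and $\hat\nu_j$ from the next $r_j$.
3. It returns the average $\Delta$, over the next $r_j$ visits to $c$, of
$$\{A-\hat\mu_j(Z)\}\{B-\hat\nu_j(Z)\}-\{A-\hat\mu_{j-1}(Z)\}\{B-\hat\nu_{j-1}(Z)\}.\tag{1}$$

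For each level $j$, divide the $N$ triples into complete rounds of length $\lfloor D_1gk_ju_j\rfloor$. Each of the first $p_j$ triples of a round attaches a probe to the cell of level $j-1$ containing it. These probes then read the rest of the round, and a probe that does not finish returns zero. Let $\bar\Delta_j$ be the mean of all returns at level $j$. The levels run simultaneously, and the estimator is
$$\hat\theta=\frac1N\sum_{i=1}^NA_{ig}B_{ig}+\sum_{j=1}^{j^*}\bar\Delta_j,\tag{2}$$
truncated to $[-1,1]$.

**Theorem 3.1.** *For $n\ge C$ and $C\log^2n\le M\le n$, the estimator $\hat\theta$ has memory $M$, and*
$$\sup_{P\in\mathcal P}\{E_P(\hat\theta-\theta)^2\}^{1/2}\le e_n:=C\log^4n\,\Big\{n^{-1/2}+(n\sqrt M)^{-\frac{2s}{2s+d}}+n^{-\frac{2s}d}\Big\}.$$

We reject $H_0$ when $|\hat\theta|>e_n/\sqrt a$. By Chebyshev's inequality, this test has size at most $a$ on $\mathcal H_0$. It has power at least $1-a$ against every law in $\mathcal P$ with $|\theta|>2e_n/\sqrt a$, whatever the sign of $\gamma$.

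The converse already holds for one very simple alternative. Under $Q_\delta$, the $Y_t$ are independent fair signs, the $|X_t|$ are independent uniform variables, and the sign of $X_t$ agrees with $Y_{t-1}$ with probability $(1+\delta)/2$, independently of everything else. Then $Q_\delta\in\mathcal H_1(\delta)$.

**Theorem 3.2.** *There is $\delta_0=\delta_0(d,s)>0$ such that, for all $n,M\ge1$ and $0<\delta\le\delta_0$, every test with memory $M$ satisfies*
$$Q_\delta(\text{reject})\le\sup_{P\in\mathcal H_0}P(\text{reject})+C\sqrt M\Big\{n\,\delta^{1+\frac d{2s}}+\sqrt{n\log(1/\delta)}\;\delta^{1+\frac d{4s}}\Big\}.$$

The single counter $\sum_tA_tB_t$ distinguishes $Q_\delta$ from $Q_0$ at the root-$n$ rate. The memory is therefore needed only to avoid over-rejection. In the null laws used in the proof, $X_t$ is independent of the entire past of both series given $Z_t$. So the bound also applies when non-causality is defined with the infinite past.

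Define
$$\rho(n,M)=\begin{cases}\max\{n^{-1/2},\ (n\sqrt M)^{-2s/(2s+d)}\},&M\le n^{4s/d},\\[2pt] \max\{n^{-1/2},\ (nM)^{-2s/(4s+d)}\},&M>n^{4s/d}.\end{cases}$$

**Theorem 3.3.** *Let $n\ge C$ and $C\log^2n\le M\le n$. If $M\le n^{4s/d}$ or $s\le1$, then*
$$\frac{\rho(n,M)}{C\sqrt{\log n}}\le\delta^*(n,M)\le C\rho(n,M)\log^4n .$$
*The lower bound holds without the last condition.*

When $s\ge d/4$, the condition $M\le n^{4s/d}$ is automatic. Solving $\rho(n,M)=n^{-1/2}$ gives the following.

**Corollary 3.1.** *If $s\ge d/2$, then $\delta^*(n,M)=n^{-1/2+o(1)}$ already for $M=\lceil C\log^2n\rceil$. If $d/4\le s<d/2$ and $M=\lfloor n^\kappa\rfloor$ with $0<\kappa\le1$, this rate holds if and only if $\kappa\ge d/(2s)-1$. If $s<d/4$, it holds for no $M$.*

We finally consider fixed lags. Let $h$ be any bounded measurable function of $w$ consecutive observations, possibly depending on $n$, and put
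$$T=\sum_{t=w}^nh_t,\qquad h_t=h\big((X_r,Y_r)_{t-w<r\le t}\big).$$
The delta-method linearization of the statistic of Bai et al. has this form, for any choice of radius.

**Theorem 3.4.** *Fix $w$, and let $n\ge4w$ and $0<\delta\le\delta_0$. For every such $T$ there is $P\in\mathcal H_0$ with*
$$E_PT\ge E_{Q_\delta}T-C\sqrt n\,\delta^{1+\frac d{4s}}\,(\operatorname{Var}_{Q_\delta}T)^{1/2}.$$
*Consequently, for $n\ge C$, every estimator of $\theta$ of this form has root mean squared error at least $C^{-1}n^{-2s/(4s+d)}$ at some law in $\mathcal P$.*

At $\delta=n^{-1/2+o(1)}$, the mean of a fixed-window statistic thus exceeds its mean under some null law by at most a vanishing fraction of its standard deviation. This is so for every $s$.

## 4 Illustration

Table 1 evaluates the theorems for Lipschitz regressions.

**Table 1.** Exponents $x$ of the rate $n^{-x+o(1)}$ when $s=1$.

| Lags $d$ | Fixed window | $M\asymp\log^2n$ | $M\asymp\sqrt n$ | Whole sample |
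|---|---|---|---|---|
| 1 | $\le2/5$ | $1/2$ | $1/2$ | $1/2$ |
| 2 | $\le1/3$ | $1/2$ | $1/2$ | $1/2$ |
| 3 | $\le2/7$ | $2/5$ | $1/2$ | $1/2$ |
| 4 | $\le1/4$ | $1/3$ | $5/12$ | $1/2$ |
| 5 | $\le2/9$ | $2/7$ | $5/14$ | $4/9$ |

Note: The fixed-window column is the bound of Theorem 3.4. The other columns are the exact exponents from Theorem 3.3.

With one or two lags, waiting for returns recovers the full exponent at almost no cost in storage. Three lags require memory of about $\sqrt n$, and four require memory of about $n$. If $s=2$, polylogarithmic memory suffices for up to four lags. Five, six, seven and eight lags then require about $n^{1/4}$, $n^{1/2}$, $n^{3/4}$ and $n$.

## 5 Concluding Remarks

Under (C1)–(C3), no average over a fixed window yields a relationship that is both valid and sensitive at the root-$n$ rate. The small memory of the revised HJ statistic can nevertheless be retained, at a logarithmic cost, exactly when $s\ge d/2$. The fixed lags must then give way to comparisons over longer stretches, such as the return times used here.

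The results have limits. The critical value uses $s$ and $\Lambda$, and neither the constants nor the logarithmic factors have been optimized. Theorem 3.2 concerns a single pass, so it does not restrict a bootstrap that rereads the stored sample. When $1<s<d/4$ and $M>n^{4s/d}$, our upper and lower bounds do not match. We also do not determine the boundary when $\mu$ and $\nu$ have different degrees of smoothness.

## Appendix

We write TV for total variation distance and KL for Kullback–Leibler divergence. We use the chain rule and the data-processing inequality for KL, together with $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$. We also use the following inequality of McDiarmid (1989). If $F$ is a function of independent variables, and changing the $i$th changes $F$ by at most $c_i$, then $Ee^{\lambda(F-EF)}\le\exp(\lambda^2\sum_ic_i^2/8)$.

### A1: Two auxiliary lemmas

Let $\tilde z$ be the centre of the cell of level $\lceil(s+2)\log_2n\rceil$ that contains $z$, so that $\|z-\tilde z\|_\infty\le n^{-s-2}$. Our procedures see $Z_t$ only through $\tilde Z_t$.

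**Lemma A1.** *Under (C1), if $D_0$ is large enough, the law of $(\tilde Z_{ig},A_{ig},B_{ig})_{i\le N}$ is within $1/n$ in total variation of the law of $N$ independent copies.*

*Proof.* A rounded triple takes at most $Cn^{(s+2)d}$ values. The conditional probability of each value, given the earlier triples, differs from its unconditional probability by at most $2\alpha(g-d)$ in $L^1$. Summing over values and over $i$ bounds the distance by $Cn^{1+(s+2)d}\alpha(g-d)$, which is at most $1/n$ for large $D_0$. ∎

Let $c$ be a cell of level $j$ with centre $z_c$, where $2^j\le n$. Let $\varphi(z)$ be the vector of monomials of degree less than $s$ in $2^j(\tilde z-z_c)$. By (C2), the conditional law of $Z$ on $c$ is at least $\Lambda^{-2}$ times the uniform law, and rounding changes $\varphi$ by $O(1/n)$. Hence, for $n\ge C$,
$$E\{\varphi(Z)\varphi(Z)^\top\mid Z\in c\}\succeq2\lambda_0I$$
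for a constant $\lambda_0>0$. Given $r$ triples in $c$, put $\hat G=r^{-1}\sum_i\varphi(Z_i)\varphi(Z_i)^\top$. The fit is
$$\hat\mu(z)=\varphi(z)^\top\hat G^{-1}\,r^{-1}\sum_i\varphi(Z_i)A_i$$
if $\hat G\succeq\lambda_0I$, and zero otherwise. The fit $\hat\nu$ is defined in the same way from the $B_i$.

**Lemma A2.** *If the $r$ triples are independent draws from the conditional law given $Z\in c$, then*
$$\sup_c|\hat\mu|\le C,\qquad E\sup_c|\hat\mu-\mu|^2\le C(2^{-2js}+1/r),\qquad \sup_c|E\hat\mu-\mu|\le C(2^{-js}+e^{-r/C}).$$
*The same bounds hold for $\hat\nu$.*

*Proof.* By Hoeffding's inequality for the entries of $\hat G$, the event $\hat G\succeq\lambda_0I$ fails with probability at most $Ce^{-r/C}$. On this event, $\hat\mu(z)=\sum_iw_i(z)A_i$, where the weights depend only on the $Z_i$ and satisfy $|w_i|\le C/r$ and $\sum_iw_i(z)\varphi(Z_i)=\varphi(z)$. This gives the first bound.

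By Taylor's theorem and $n^{-s-2}\le2^{-js}$, the function $\mu$ is within $C2^{-js}$ of a linear form in $\varphi$ on $c$. Therefore $|\sum_iw_i(z)\mu(Z_i)-\mu(z)|\le C2^{-js}$. The remaining term $\sum_iw_i(z)\{A_i-\mu(Z_i)\}$ has mean zero given the $Z_i$. Uniformly in $z$, it is at most $C\|r^{-1}\sum_i\varphi(Z_i)\{A_i-\mu(Z_i)\}\|$, which has second moment at most $C/r$. The other two bounds follow. ∎

### A2: Proof of Theorem 3.1

*Memory.* A probe stores a cell label, a bounded number of counters, and the sums that define its fits. These sums are dyadic rationals with $O(\log n)$ bits. We round each term (1) to a multiple of $1/n$, which changes $\hat\theta$ by $O(n^{-1}\log n)$. Every running total then also takes $O(\log n)$ bits. There are $O(\log n)$ levels, each with at most $p$ active probes, and only the last $d+1$ observations are consulted. So the memory is at most $M$ when $D_2$ is large.

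*Reduction to independent data.* Since $|\hat\theta-\theta|\le2$, Lemma A1 allows us to treat the triples as independent, at a cost of $4/n$ in mean squared error.

Note that $u_j\ge1$ and $u_{j-1}\asymp u_j$. A probe needs a bounded number of batches, each consisting of at most $Cr_j$ visits to a set of probability at least $1/(\Lambda k_j)$. If $D_1$ is large, the binomial Chernoff bound shows that it fails to finish with probability at most $Ce^{-g}\le Cn^{-3}$. There are at most $j^*N\le Cn$ probes. At a further cost of $C/n$, we may therefore extend each round by fictitious independent triples and let all probes finish. Truncation can only reduce the error, so we analyse (2) without it.

In an independent sequence, the successive visits to disjoint cells form independent samples from the respective conditional laws. Thus the batches within a probe are independent, and so are the probes of one round that are attached to different cells.

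*Bias.* Put $K=k_{j^*}$ and
$$\theta_j=E\{A-\hat\mu_j(Z)\}\{B-\hat\nu_j(Z)\},$$
where on each cell the two fits are independent of each other and of $(Z,A,B)$. In particular $\theta_0=E(AB)$. A probe is attached to $c$ with probability $P(Z\in c)$. Moreover, fits of level $j$ have the same law in probes of level $j$ and of level $j+1$. Hence $E\bar\Delta_j=\theta_j-\theta_{j-1}$, and (2) has mean $\theta_{j^*}$.

Given the fits and $Z=z$, the product $\{A-\hat\mu_j(Z)\}\{B-\hat\nu_j(Z)\}$ has mean
$$\gamma(z)+\{\mu(z)-\hat\mu_j(z)\}\{\nu(z)-\hat\nu_j(z)\}.\tag{A.1}$$
By the independence of the two fits and Lemma A2, for large $D_0$,
$$|\theta_{j^*}-\theta|\le C(K^{-s/d}+e^{-g/C})^2\le C(K^{-2s/d}+n^{-1}).\tag{A.2}$$

*One probe.* Let $\Delta(c)$ be the return of a probe of level $j$ attached to $c$. For $i=j-1,j$, let $x_i=\sup_c|\hat\mu_i-\mu|$ and $y_i=\sup_c|\hat\nu_i-\nu|$. These four variables are independent, and by Lemma A2 each has second moment at most $C/u_j$. For $i=0$ the bound is trivial.

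The term $\gamma$ in (A.1) cancels in (1). So, given the fits,
$$|E\{\Delta(c)\mid\text{fits}\}|\le x_jy_j+x_{j-1}y_{j-1}.$$
Because the fits are bounded, (1) is at most $C(x_j+y_j+x_{j-1}+y_{j-1})$ in absolute value. The expected conditional variance of $\Delta(c)$ is therefore at most $C/(u_jr_j)$. Together these give
$$E\Delta(c)^2\le C/u_j^2 .$$

*One level.* The cells $c_1,\dots,c_{p_j}$ of a round are independent draws, and they are independent of the family $\{\Delta(c)\}$. Thus
$$\operatorname{Cov}\{\Delta(c_1),\Delta(c_2)\}=\sum_cP(Z\in c)^2\operatorname{Var}\Delta(c)\le\frac C{k_ju_j^2}.$$
As $p_j\le k_j$, the mean return of a round has variance at most $C/(p_ju_j^2)$. The rounds are independent. Since $k_ju_j\le N'$, there are at least $N'/(2k_ju_j)$ of them. It follows that
$$\operatorname{Var}\bar\Delta_j\le\frac{Ck_j}{N'p_ju_j}\le C\Big\{\frac1{N'}+\frac{k_j^{1-2s/d}}{pN'}+\frac{k_j^2}{pN'^2}\Big\}.$$
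We have $k_j^{1-2s/d}\le1+K^{1-2s/d}$, and the choice of $j^*$ gives $K/(N'\sqrt p)\le K^{-2s/d}$. Hence
$$\operatorname{Var}\bar\Delta_j\le C(1/N'+K^{-4s/d}).$$

*Conclusion.* The first term of (2) has variance at most $1/N$. By Minkowski's inequality and (A.2), the root mean squared error is at most
$$C\log n\,\{N'^{-1/2}+K^{-2s/d}\}\le C\log n\,\big\{N'^{-1/2}+(N'\sqrt p)^{-\frac{2s}{2s+d}}+N'^{-\frac{2s}d}\big\}.$$
Here $N'\asymp n/\log^2n$ and $p\asymp M/\log^2n$. The last term is dominated by the first unless $2s/d<1/2$. This proves the theorem. ∎

### A3: Null laws that imitate causality

Choose an even $C^\infty$ function $b\ge0$, supported in $[-3/4,3/4]$, with $\sum_{i\in\mathbb Z}b(x-i)^2=1$. One is obtained by normalizing an even bump that is positive on $[-1/2,1/2]$. Put $\varepsilon=\sqrt\delta$. For a small constant $c_0=c_0(d,s)$, let
$$J=\lfloor(c_0/\varepsilon)^{1/s}\rfloor,\qquad K=J^d\asymp\delta^{-d/(2s)},\qquad \mathcal C=\{0,\dots,J\}^d .$$
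For $\sigma\in\{-1,1\}^{\mathcal C}$ and $v\in[0,1]^d$, define
$$b_c(v)=\prod_{i=1}^db(Jv_i-c_i),\qquad f_\sigma(v)=\varepsilon\sum_{c\in\mathcal C}\sigma_cb_c(v).$$
Then $\sum_cb_c^2=1$, and at most $2^d$ of the $b_c$ are nonzero at any point. We take $\delta_0\le1/2$ so small that $J\ge1$ and $|f_\sigma|\le1/2$.

Let $U=(U_t)_{t\in\mathbb Z}$ be independent and uniform on $[0,1]$, and put $V_t=(U_{t-d},\dots,U_{t-1})$. Given sign pairs $O_t=(A_t,B_t)$, set
$$X_t=A_tU_t,\qquad Y_{t-1}=B_t .$$
We consider two ways of drawing the signs.

- Under $Q=Q_\delta$, the $O_t$ are independent of each other and of $U$, with $Q\{O_t=(x,y)\}=(1+\delta xy)/4$.
- Under $P_\sigma$, all the signs are independent given $U$, and $A_t$ and $B_t$ both have mean $f_\sigma(V_t)$.

Under $Q$ the series is 1-dependent, $Z_t$ is uniform, $\mu=\nu=0$ and $\gamma=\delta$. So $Q\in\mathcal H_1(\delta)$.

Under $P_\sigma$, the density of $X_t$ given the past of both series is $\{1+f_\sigma(|Z_t|)\operatorname{sign}x\}/2$, where the absolute value is taken coordinatewise. This gives $H_0$ and (C2). The series is $d$-dependent, which gives (C1) because $\Lambda\ge2^d$. Finally, $\mu(z)=\nu(z)=f_\sigma(|z|)$. This function is smooth, since $b$ is even and vanishes near $\pm1$, and its derivatives of order $i$ are $O(\varepsilon J^i)$. Its Hölder norm is therefore $O(\varepsilon J^s)$, so (C3) holds for small $c_0$. Hence $P_\sigma\in\mathcal H_0$.

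Let $\bar P$ be the law obtained by drawing $\sigma$ uniformly and then sampling from $P_\sigma$. Let $I_t=\{c:b_c(V_t)\ne0\}$ be the set of indices active at time $t$. For every $c$ and every $t'<t$,
$$P(c\in I_t\mid U_r,\ r<t-d)\le\frac{2^d}K,\qquad P(I_t\cap I_{t'}\neq\emptyset\mid U_r,\ r<t-d)\le\frac{4^d}K.\tag{A.3}$$
The first bound holds because $V_t$ is conditionally uniform. For the second, an overlap requires $|U_r-U_{r-(t-t')}|<2/J$ for $r=t-d,\dots,t-1$. Given the variables preceding $U_r$, each of these events has probability at most $4/J$.

### A4: Proof of Theorem 3.2

Fix the value of $\xi$. All bounds will be uniform in it. For $1\le t\le n+1$, define
$$W_t=\big(S_{t-1},(O_r)_{\max(1,t-M)\le r\le t}\big),$$
and let $W_t$ be constant for $t\le0$. Then $W_t$ is a function of $W_{t-1}$, $O_t$ and $(U_r)_{r<t}$. It takes at most $2^M4^{M+1}\le e^{4M}$ values, and $W_{n+1}$ determines the decision.

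Until the last step we condition on $U$, and expectations are taken under $\bar P$. The first lemma says that even the complete data carry only a weak signal about each $\sigma_c$.

**Lemma A3.** *Fix $c$ and condition on all $\sigma_{c'}$ with $c'\ne c$. Take a finite set of times, at $k$ of which $c$ is active. Let $\eta_c$ be the conditional mean of $\sigma_c$ given the $O_r$ at these times. Then $E\eta_c=0$, and for all real $\lambda$,*
$$Ee^{\lambda\eta_c}\le e^{7k\varepsilon^2\lambda^2}.$$
*In particular, $E\eta_c^2\le14k\varepsilon^2$.*

*Proof.* Only $2k$ signs depend on $\sigma_c$. Let $P_\pm$ be their product laws given $\sigma_c=\pm1$. The two means of each sign lie in $[-1/2,1/2]$ and differ by at most $2\varepsilon$. Each sign therefore contributes at most $4\varepsilon$ in absolute value to $\ell=\log(dP_+/dP_-)$. Since $\eta_c=\tanh(\ell/2)$, changing one sign changes $\eta_c$ by at most $4\varepsilon$.

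As $E\eta_c=E\sigma_c=0$, the means of $\eta_c$ under $P_\pm$ are $\pm\beta$ for some $\beta$. Each sign has $\chi^2$-divergence at most $16\varepsilon^2/3$, so
$$\beta^2\le\mathrm{TV}(P_+,P_-)^2\le\tfrac12\mathrm{KL}(P_+\|P_-)\le6k\varepsilon^2 .$$
McDiarmid's inequality under $P_+$ and under $P_-$ now gives
$$Ee^{\lambda\eta_c}\le\cosh(\lambda\beta)\,e^{4k\varepsilon^2\lambda^2}\le e^{7k\varepsilon^2\lambda^2}.\qquad∎$$

The next lemma shows that each stored bit inherits this weakness, even when a few other coordinates of $\sigma$ are revealed. Put $q=d2^d$. For an integer $\tau\le n+1$, define
$$n_\tau=\max_c\#\{1\le r\le\tau:c\in I_r\},\qquad v_\tau(c)=\max_{D\not\ni c,\ |D|\le q}E\big[E(\sigma_c\mid W_\tau,\sigma_D)^2\big],$$
where $\sigma_D=(\sigma_{c'})_{c'\in D}$. Both quantities depend on $U$ only through $(U_r)_{r<\tau}$, and both vanish for $\tau\le0$.

**Lemma A4.** $\ \sum_{c\in\mathcal C}v_\tau(c)\le C\varepsilon^2n_\tau M$.

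*Proof.* Let $H\subset\mathcal C$ be a set whose elements are congruent modulo 2 in every coordinate. The functions $b_c$, $c\in H$, have disjoint supports. Condition on $\sigma_{\mathcal C\setminus H}$. Each $O_r$ then depends on at most one $\sigma_c$ with $c\in H$. Hence the posterior means
$$\eta_c=E(\sigma_c\mid O_1,\dots,O_\tau),\qquad c\in H,$$
are independent, and each is of the form treated in Lemma A3. For the vector $\eta=(\eta_c)_{c\in H}$ and any $\lambda\in\mathbb R^H$,
$$Ee^{\langle\lambda,\eta\rangle}\le\exp(7n_\tau\varepsilon^2\|\lambda\|^2).$$
For an event $F$ of probability $\pi>0$, Jensen's inequality gives
$$\langle\lambda,E(\eta\mid F)\rangle\le\log(1/\pi)+7n_\tau\varepsilon^2\|\lambda\|^2 .$$
Optimizing over $\lambda$ yields $\|E(\eta\mid F)\|^2\le28n_\tau\varepsilon^2\log(1/\pi)$.

Apply this to the events on which $W_\tau$ takes its various values, and average. The entropy of $W_\tau$ is at most $4M$. Also $E(\sigma_c\mid W_\tau)=E(\eta_c\mid W_\tau)$, because $W_\tau$ is a function of $O_1,\dots,O_\tau$. After averaging over $\sigma_{\mathcal C\setminus H}$, we obtain
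$$\sum_{c\in H}E\big[E(\sigma_c\mid W_\tau,\sigma_{\mathcal C\setminus H})^2\big]\le112\,n_\tau\varepsilon^2M.\tag{A.4}$$

Now choose $H$ at random: pick one of the $2^d$ parity classes uniformly, and keep each of its elements independently with probability $1/2$. Let $D$ attain the maximum in $v_\tau(c)$. With probability at least $2^{-d-q-1}$ we have $c\in H$ and $D\cap H=\emptyset$. In that case the term for $c$ in (A.4) is at least $v_\tau(c)$, by Jensen's inequality. Averaging (A.4) over $H$ proves the lemma. ∎

*Divergence along the stream.* Let $\mathcal K_t$ be the KL divergence of the law of $W_t$ under $\bar P$ from its law under $Q$, given $U$. Then $\mathcal K_0=0$. Under $Q$, the pair $O_t$ is independent of $W_{t-1}$. Data processing and the chain rule give
$$\mathcal K_t-\mathcal K_{t-1}\le E\,\mathrm{KL}\big(\bar P(O_t\in\cdot\mid W_{t-1})\,\big\|\,Q(O_t\in\cdot)\big).$$
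Put
$$g_1=E\{f_\sigma(V_t)\mid W_{t-1}\},\qquad g_2=E\{f_\sigma(V_t)^2\mid W_{t-1}\}-\delta .$$
The two probabilities of $O_t=(x,y)$ differ by $\{(x+y)g_1+xy\,g_2\}/4$, and the one under $Q$ is at least $1/8$. Since $\mathrm{KL}\le\chi^2$,
$$\mathcal K_t-\mathcal K_{t-1}\le E(4g_1^2+2g_2^2).\tag{A.5}$$
Because $\sum_cb_c^2=1$, we have
$$g_1=\varepsilon\sum_{c\in I_t}b_c(V_t)E(\sigma_c\mid W_{t-1}),\qquad g_2=\varepsilon^2\sum_{\substack{c,c'\in I_t\\c\ne c'}}b_c(V_t)b_{c'}(V_t)E(\sigma_c\sigma_{c'}\mid W_{t-1}).$$

*Overlapping lags.* The state $W_{t-1}$ may already depend on part of $V_t$, so we go back to time $\tau=t-d$. Let $I_t^-=\bigcup_{\tau<r<t}I_r$. For $c\in I_t$, put $D=(I_t\cup I_t^-)\setminus\{c\}$, so that $|D|\le q$. Let $\mathcal A_c$ be the $\sigma$-field generated by $W_\tau$, $\sigma_D$ and $(O_r)_{\tau<r<t}$.

The state $W_{t-1}$ is $\mathcal A_c$-measurable, and so is every $\sigma_{c'}$ with $c'\in I_t\setminus\{c\}$. By Jensen's inequality, $E(\sigma_c\mid W_{t-1})$ and $E(\sigma_c\sigma_{c'}\mid W_{t-1})$ therefore have second moments at most
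$$a_c=E\big[E(\sigma_c\mid\mathcal A_c)^2\big].$$
There are two cases.

- If $c\notin I_t^-$, then $(O_r)_{\tau<r<t}$ is independent of $(\sigma_c,W_\tau)$ given $\sigma_D$. Hence $a_c\le v_\tau(c)$.
- If $c\in I_t^-$, enlarge $\mathcal A_c$ by revealing $O_1,\dots,O_\tau$ and all $\sigma_{c'}$ with $c'\ne c$. Lemma A3 gives $a_c\le14\varepsilon^2(n_\tau+d)$.

Thus (A.5) implies
$$\mathcal K_t-\mathcal K_{t-1}\le C\varepsilon^2\sum_{c\in\mathcal C}1\{c\in I_t\}\,v_\tau(c)+C\varepsilon^4(n_\tau+d)\,1\{I_t\cap I_t^-\ne\emptyset\}.$$

*Averaging over $U$.* The quantities $v_\tau(c)$ and $n_\tau$ depend only on $(U_r)_{r<t-d}$. By (A.3) and Lemma A4,
$$E\mathcal K_t-E\mathcal K_{t-1}\le\frac{C\varepsilon^4M}K\,(1+En_{n+1}).$$
To bound the last expectation, let $n(c)$ be the number of times $1\le r\le n+1$ at which $c$ is active. Splitting the times by their residue modulo $d$ writes $n(c)$ as a sum of $d$ binomial variables, each with success probability at most $2^d/K$. By convexity, $Ee^{n(c)/d}\le e^{Cn/K}$. Hence
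$$En_{n+1}\le d\log\sum_cEe^{n(c)/d}\le d\log(2^dK)+Cn/K .$$
Summing over $t$ gives
$$E\mathcal K_{n+1}\le CM\delta^2\,\frac nK\Big\{\frac nK+\log\frac1\delta\Big\}.$$
The variable $U$ has the same law under $\bar P$ and $Q$. So the two rejection probabilities differ by at most $(E\mathcal K_{n+1}/2)^{1/2}$, and this remains true after averaging over $\xi$. Since $\bar P$ is a mixture of laws in $\mathcal H_0$ and $K\asymp\delta^{-d/(2s)}$, the theorem follows. ∎

### A5: Proof of Theorem 3.3

Put $\rho_1=(n\sqrt M)^{-2s/(2s+d)}$ and $\rho_2=(nM)^{-2s/(4s+d)}$. Each of the inequalities $\rho_1\le\rho_2$ and $n^{-2s/d}\le\rho_1$ is equivalent to $M\le n^{4s/d}$. In particular,
$$\rho=\max\{n^{-1/2},\min(\rho_1,\rho_2)\}.$$

*Lower bound.* Let $\delta=c_1\rho/\sqrt{\log n}$ with $c_1$ small, and consider a test of size at most $a$ with memory $M$. If $\rho=\min(\rho_1,\rho_2)$, the last term in Theorem 3.2 is at most $Cc_1\sqrt{1+\log(1/c_1)}$. If $\rho=n^{-1/2}$, we use instead that $Q_0\in\mathcal H_0$, and that the KL divergence of the sample under $Q_\delta$ from the sample under $Q_0$ is at most $(n+1)\delta^2$. In both cases the power at $Q_\delta$ is below $1-a$ when $c_1$ is small enough. Hence $\delta^*\ge\delta$.

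*Upper bound.* If $M\le n^{4s/d}$, apply Theorem 3.1. Suppose that $M>n^{4s/d}$ and $s\le1$. We then use a pairwise-difference statistic. Keep $N$ and $p$ from Section 3, so that $p\le N/2$ for $n\ge C$. Take a single level with $K\asymp(Np)^{d/(4s+d)}$ cells, where $K\le n^2$. For two triples, put
$$\Psi=\tfrac K2\,1\{Z\text{ and }Z'\text{ lie in the same cell}\}\,(A-A')(B-B').$$
Divide the triples into rounds of length $2p$. In each round, store the cell labels and signs of the first $p$ triples, and pair each of them with each of the last $p$. Let $\bar\Psi$ be the mean of $\Psi$ over all these pairs. It can be computed with $O(p\log n)$ bits, hence with memory $M$. By Lemma A1 we may treat the triples as independent, changing probabilities by at most $1/n$.

Writing $\pi_c=P(Z\in c)$, we have
$$E\bar\Psi=K\sum_c\pi_c^2\big[E\{\gamma(Z)\mid Z\in c\}+\operatorname{Cov}\{\mu(Z),\nu(Z)\mid Z\in c\}\big].$$
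Since $s\le1$, the covariances contribute at most $CK^{-2s/d}$ in absolute value. The terms in $\gamma$ vanish on $\mathcal H_0$, and on $\mathcal H_1(\delta)$ they sum to at least $\delta/\Lambda$.

Moreover $E\Psi^2\le4\Lambda K$, and the mean of $\Psi$ given either triple is bounded by $2\Lambda$. The mean over one round therefore has variance at most $C(1/p+K/p^2)$, and
$$\operatorname{Var}\bar\Psi\le C\Big(\frac1N+\frac K{Np}\Big).$$
Both $K^{-2s/d}$ and the standard deviation are at most $C\rho\log^2n$. Reject when $\bar\Psi$ exceeds a sufficiently large multiple of $\rho\log^2n$. Chebyshev's inequality then gives $\delta^*\le C\rho\log^2n$. ∎

### A6: Proof of Theorem 3.4

We use the laws of A3. Under $Q$, the variables $(U_t,O_t)$ are independent and identically distributed. Let $\mathcal F_t$ be their filtration. The term $h_r$ depends on those with indices $r-w+1,\dots,r+1$. Define
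$$\zeta_t=\sum_{r=t-1}^{t+w-1}\{E_Q(h_r\mid\mathcal F_t)-E_Q(h_r\mid\mathcal F_{t-1})\},$$
where conditional expectations are obtained by integrating out the later variables. This is a bounded function of $(U_r,O_r)_{t-w\le r\le t}$. For $w+1\le t\le n-w+1$, it is the $t$th increment of the martingale $E_Q(T\mid\mathcal F_t)$. Consequently
$$\operatorname{Var}_QT\ge\tfrac n2E_Q\zeta_0^2.\tag{A.6}$$
Since $\bar P$ is stationary, the expectations of the terms of $\zeta_0$ telescope, and
$$E_{\bar P}\zeta_0=E_{\bar P}h_0-E_Qh_0 .$$

The likelihood ratio of $\bar P$ to $Q$ for $(U,O_{-w},\dots,O_0)$ is
$$L=E_\sigma\prod_{t=-w}^0\frac{\{1+A_tf_\sigma(V_t)\}\{1+B_tf_\sigma(V_t)\}}{1+\delta A_tB_t}.$$
If $I_{-w},\dots,I_0$ are pairwise disjoint, the $f_\sigma(V_t)$ are independent as functions of $\sigma$, with mean zero and second moment $\delta$. In that case $L=1$. By (A.3), the opposite event has probability at most $C/K$. On it, $|L-1|\le C\delta$, because the term of the numerator that is linear in $\varepsilon$ has mean zero.

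Thus $E_Q(L-1)^2\le C\delta^2/K$. As $E_Q\zeta_0=0$, the Cauchy–Schwarz inequality and (A.6) give
$$|E_{\bar P}T-E_QT|\le n\,|E_Q\{(L-1)\zeta_0\}|\le C\sqrt n\,\delta K^{-1/2}(\operatorname{Var}_QT)^{1/2}.$$
Some $\sigma$ satisfies $E_{P_\sigma}T\ge E_{\bar P}T$, which proves the first claim.

For the second, choose $\delta$ so that $C\sqrt n\,\delta^{1+d/(4s)}=1$. If $T$ estimates $\theta$ with root mean squared error at most $x$ at $Q$ and at every $P_\sigma$, the first claim gives $x\ge(\delta-x)-x$. Hence $x\ge\delta/3$. ∎

## References

Acharya, J., Canonne, C., Sun, Z. and Tyagi, H. (2023). Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*.

Bai, Z., Hui, Y., Lv, Z., Wong, W.-K. and Zhu, Z.-Z. (2017). The Hiemstra-Jones test revisited. arXiv:1701.03992.

Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

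Canonne, C. and Yang, J. (2024). Simpler distribution testing with little memory. *SOSA*.

Diakonikolas, I., Gouleakis, T., Kane, D. and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. *COLT*.

Diks, C. and Panchenko, V. (2005). A note on the Hiemstra-Jones test for Granger non-causality. *Studies in Nonlinear Dynamics and Econometrics* 9.

Diks, C. and Panchenko, V. (2006). A new statistic and practical guidelines for nonparametric Granger causality testing. *Journal of Economic Dynamics and Control* 30.

Diks, C. and Wolski, M. (2016). Nonlinear Granger causality: guidelines for multivariate analysis. *Journal of Applied Econometrics* 31.

Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Giles, M. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

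Granger, C. (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

Hiemstra, C. and Jones, J. (1994). Testing for linear and nonlinear Granger causality in the stock price-volume relation. *Journal of Finance* 49.

Jaeger, J. and Tessaro, S. (2019). Tight time-memory trade-offs for symmetric encryption. *EUROCRYPT*.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.

*Memory-sample tradeoffs in high-dimensional statistics.* Preprint, arXiv:2612.42591.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

*Optimal sample complexity for streaming entropy estimation.* Preprint, arXiv:2612.32352.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

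Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Shahaf, I., Ordentlich, O. and Segev, G. (2020). An information-theoretic proof of the streaming switching lemma for symmetric encryption. *ISIT*.

Shi, J. and Shah, R. (2026). Conditional independence testing in time series. arXiv:2609.20772.
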